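\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}
\title{Accelerated wavelet variation for projectively invariant self-similar processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the Hurst parameter $H\in(\frac12,1)$ of a self-similar process with stationary increments whose law is unknown. We assume that the fourth moment is finite, that the mean of $n$ squared wavelet coefficients has standard deviation $O(n^{-\theta})$ with $0<\theta<\frac12$, and that the process is invariant under all M\"obius maps, as every Hermite process is. For any prescribed $\eta>0$, a combination of wavelet variations with Chebyshev weights then has error $n^{-\sqrt{\theta(1-\theta)}+\eta}$, in place of the classical $n^{-\theta}$. It does not use $\theta$, and it tolerates conditionally centred, one-dependent observation errors. When such errors are allowed at any positive level, however small, the exponent $\sqrt{\theta(1-\theta)}$ is minimax optimal, provided that the range of $H$ extends below $1-\theta/2$ and that the constant in the moment bounds is large enough.
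\end{abstract}

\section{Introduction}

Self-similarity of index $H$ means that speeding up a process $\{X_t\}_{t\in\R}$ by a factor $a>0$ has the same effect on its law as multiplying it by $a^H$. Among processes with stationary increments, the Gaussian example is the fractional Brownian motion. The best known non-Gaussian examples with finite variance are the Hermite processes, which are the limits in the Non-Central Limit Theorem \cite{DM,Taqqu}. For an integer $q\geq1$ and $H\in(\frac12,1)$, they are given by
\[
Z_t^{(q,H)}=c_{q,H}\,I_q\Big(\int_0^t\prod_{i=1}^q(u-y_i)_+^{-\frac12-\frac{1-H}{q}}\,du\Big),
\]
where $I_q$ is the multiple Wiener integral in the variables $y_1,\dots,y_q$.

The basic statistical problem is to recover $H$ from $n$ equally spaced observations. For the fractional Brownian motion of unknown scale, the best error is of order $n^{-1/2}$ \cite{IL,BF}. For $q\geq2$, the variations fluctuate much more. Up to a logarithmic factor, the estimators of \cite{CTV,BT} have an error of order $n^{-\theta}$, with $\theta=(2-2H)/q$, and a Rosenblatt limit. Related results for rough generalized Hermite processes are in \cite{Assaad}. For $q=2$ and part of the range of $H$, Tudor and Viens \cite{TV} remove the leading fluctuation, which happens to be observable in that model.

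Ayache and Tudor \cite{AT} obtain a Gaussian limit for every $q$ by keeping only a few nearly independent increments, see also \cite{ALT}. Loosveldt and Tudor \cite{LT} do the same with wavelet coefficients. Their estimator compares several scales, so that it needs neither the order $q$ nor the variance of the process. Its error, however, decreases more slowly than any power of $n$.

This raises the question of how accurate a comparison of scales can be when it does not rely on the law of the process. The decay of the variance of the wavelet variation gives $n^{-\theta}$ directly. The aim of this paper is to show that one more symmetry gives a much better answer. Self-similarity and stationarity of the increments express invariance under the maps $t\mapsto at+b$. Hermite processes are invariant under all the maps $t\mapsto(at+b)/(ct+d)$, and we call such processes \emph{projectively invariant}. Consider all projectively invariant processes with $H$ in a compact subinterval of $(\frac12,1)$, with bounded kurtosis, and whose wavelet variation has standard deviation $O(n^{-\theta})$. Here $0<\theta<\frac12$, and we set
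\[
\gamma(\theta)=\sqrt{\theta(1-\theta)}.
\]
We prove the following two results.
\begin{itemize}
\item For every $\eta>0$, one explicit estimator has error at most $n^{-\gamma(\theta)+\eta}$ with probability tending to one, uniformly on each such class (Theorem \ref{thm:upper}). The data may be exact, or carry conditionally centred, one-dependent errors no larger than the increments.
\item If such errors are allowed at an arbitrarily small positive level, no estimator has a larger exponent than $\gamma(\theta)$ (Theorem \ref{thm:lower}). Here the interval for $H$ must extend below $1-\theta/2$, and the constant defining the class must be large enough.
\end{itemize}
For instance, the Rosenblatt process with $H=0.9$ has $\theta=0.1$ and $\gamma(\theta)=0.3$. To our knowledge, this exponent has not appeared before in the estimation of $H$. We do not prove a limit law. We also leave open whether $\gamma(\theta)$ remains optimal for perfectly exact data, and the lower bound concerns the whole class, not the parametric family of Hermite processes.

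The reason for the gain is that a wavelet variation is an average along a horocycle in a unitary representation of $PSL_2(\R)$. Its slow fluctuations are therefore superpositions of \emph{real} powers of the scale, and a Chebyshev polynomial damps all of them at once.

Several of our tools are borrowed. The M\"obius covariance of Wick powers is familiar in conformal field theory. The differential equation for horocycle averages is the method of Ratner \cite{Ratner} and Burger \cite{Burger}, and expansions of such averages for smooth functions on hyperbolic surfaces are due to Flaminio and Forni \cite{FF}. Chebyshev acceleration comes from numerical linear algebra \cite{GV}, and the removal of noise by combining scales from \cite{ZMA}. The lower bound uses a variant of Kahane's multiplicative chaos \cite{Kahane}.

In Section \ref{sec:coef}, we define the model and check that it contains the Hermite processes. Section \ref{sec:var} gives the expansion of the wavelet variation across scales. Section \ref{sec:disc} transfers it to discrete and noisy data. The estimator is constructed in Section \ref{sec:est}, and the lower bound is proved in Section \ref{sec:low}. The classical results that we use are stated in the Appendix.

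\section{The wavelet coefficients and their symmetries}\label{sec:coef}

Let $\GG=PSL_2(\R)$ be the group of maps $g(t)=(at+b)/(ct+d)$ with $ad-bc=1$. For $\alpha\in(0,1)$, let $\hh_\alpha$ be the completion of the step functions for the inner product
\[
\iint f(t)\tilde f(t')|t-t'|^{-\alpha}dt\,dt'.
\]
It contains the space $\mathcal D_\alpha$ of measurable functions bounded by a multiple of $(1+t^2)^{\alpha/2-1}$. Since $|g(t)-g(t')|^2=g'(t)g'(t')|t-t'|^2$, the formula
\begin{equation}\label{action}
(g\cdot f)(g(t))=g'(t)^{\frac\alpha2-1}f(t)
\end{equation}
defines an isometric action of $\GG$ on $\mathcal D_\alpha$, and hence on $\hh_\alpha$.

Let $X$ be $H$-self-similar with stationary increments, with $H\in(\frac12,1)$ and $\sigma^2=\E[X_1^2]\in(0,\infty)$. Its covariance is that of a fractional Brownian motion. The integral $X(f)=\int f\,dX$ thus extends from step functions to $\hh_{2-2H}$ by continuity in $L^2$.

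\begin{definition}
The process $X$ is projectively invariant if, for every $g\in\GG$, the families $(X(g\cdot f))_f$ and $(X(f))_f$, indexed by $\hh_{2-2H}$, have the same finite-dimensional distributions.
\end{definition}

We use the Haar wavelet $\Psi=\one_{(1,2]}-\one_{(0,1]}$ and the coefficients
\[
c(a,b)=\int\Psi\Big(\frac{t-b}{a}\Big)dX_t=X_{b+2a}-2X_{b+a}+X_b .
\]
For $g(t)=at+b$, we have $X(g\cdot\Psi)=a^{-H}c(a,b)$.

\begin{definition}
Let $\theta\in(0,\frac12)$, $K\geq 1$ and $I=[H_-,H_+]$, with $\frac12<H_-<H_+<1$. The class $\mathcal P(\theta,K,I)$ consists of the projectively invariant processes with $H\in I$ such that
\begin{equation}\label{class}
\E[X_1^4]\leq K\sigma^4,\qquad
\Var\Big(\frac1L\sum_{k=0}^{L-1}c(1,k)^2\Big)\leq K\sigma^4L^{-2\theta}\quad\text{for all integers }L\geq1 .
\end{equation}
\end{definition}

The observations are
\begin{equation}\label{obs}
Y_k=X_k-X_{k-1}+e_k,\qquad k=1,\dots,n .
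\end{equation}
Since $\sigma$ is unknown, sampling at the times $k/n$ would give the same problem. The errors may depend on the process through their conditional law, as in the microstructure models of \cite{JLMPV}.

\begin{definition}
The errors have level $\varepsilon\geq0$ if $\E[e_k^4]\leq\varepsilon^4\sigma^4$ for all $k$ and if, conditionally on some $\sigma$-field $\mathcal G$ for which $X$ is measurable, the sequence $(e_k)$ is centred and one-dependent. We write $\mathcal P_\varepsilon(\theta,K,I)$ for the set of models \eqref{obs} with $X\in\mathcal P(\theta,K,I)$ and errors of level $\varepsilon$.
\end{definition}

Exact observations are allowed at every level. Independent centred errors on the values $X_k$, or on their increments, are also of this form.

\begin{prop}\label{prop:hermite}
Every Hermite process is projectively invariant. If $H\in I$, $\theta<\frac12$ and $\theta\leq(2-2H)/q$, then $Z^{(q,H)}\in\mathcal P(\theta,K,I)$ for some $K$.
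\end{prop}
\pf Put $\alpha=(2-2H)/q$. The map $\varphi\mapsto\int\varphi(u)(u-\cdot)_+^{-(1+\alpha)/2}du$ is a multiple of an isometry from $\hh_\alpha$ into $L^2(\R)$. Hence, up to a constant, $Z(f)=I_q(k_f)$ for an isonormal process over $\hh_\alpha$. The symmetric tensor $k_f$ is determined by
\[
\langle k_f,\varphi^{\otimes q}\rangle=\int f(t)\,(U\varphi)(t)^q\,dt,\qquad U\varphi=|\cdot|^{-\alpha}*\varphi,\quad\varphi\in\mathcal D_\alpha .
\]
A change of variable gives $U(g\cdot\varphi)(g(t))=g'(t)^{-\alpha/2}U\varphi(t)$. Since $q\alpha/2=1-H$, it follows that $\langle k_{g\cdot f},(g\cdot\varphi)^{\otimes q}\rangle=\langle k_f,\varphi^{\otimes q}\rangle$. Thus $k_{g\cdot f}$ is the image of $k_f$ by the $q$th tensor power of an orthogonal map of $\hh_\alpha$, which proves the invariance.

By the diagram formula, $\Cov(c(1,0)^2,c(1,k)^2)$ is a finite sum of integrals of products of factors $|t_i-t_j|^{-\alpha}$. In each of them, at least two factors join $[0,2]$ to $[k,k+2]$. The covariance is therefore $O(k^{-2\alpha})$, and \eqref{class} follows. \qed

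\medskip
A finite sum of independent members of the class with the same $H$ is again a member, for a larger $K$. Sums of Hermite processes of different orders are thus covered. Examples of another kind are built in Section \ref{sec:low}.

Until the end of Section \ref{sec:est}, we fix $X\in\mathcal P(\theta,K,I)$. We take $\sigma=1$, since our estimators are scale invariant. The letter $C$ denotes constants which are uniform on the class, and $\|\cdot\|$ is the $L^2$-norm. The symbol $O_2(x)$ stands for a random variable of norm at most $Cx$. We write $\gamma=\gamma(\theta)$ and $\kappa=\frac12-\theta$, so that $\gamma^2+\kappa^2=\frac14$.

Let $F_g=X(g\cdot\Psi)^2-(4-4^H)$ and $F=F_{\rm id}$. These variables are centred. Let $\mathcal H$ be their closed complex linear span. By projective invariance, $\pi(g)F_{\tilde g}=F_{g\tilde g}$ defines a unitary representation of $\GG$ on $\mathcal H$. We denote by $|g|$ the distance from $g$ to the identity, for a fixed Riemannian metric.

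\begin{lemma}\label{lem:holder}
We have $\|\pi(g)F-F\|\leq C\min(|g|^H,1)$. In particular, $\pi$ is strongly continuous.
\end{lemma}
\pf It suffices to consider small $|g|$. The variable $X(\Psi\circ g^{-1})-X(\Psi)$ is a combination of three increments over intervals of length $O(|g|)$, so its $L^4$-norm is $O(|g|^H)$. The function $f=g\cdot\Psi-\Psi\circ g^{-1}$ is supported in $[-1,3]$ and has total variation $O(|g|)$. Hence $X(f)=-\int X_t\,df(t)$ has $L^4$-norm $O(|g|)$. We conclude by the Cauchy--Schwarz inequality. \qed

\section{The wavelet variation and its expansion}\label{sec:var}

Let $T_b$ and $D_u$ be the images by $\pi$ of $t\mapsto t+b$ and $t\mapsto e^{-u}t$. The centred and normalized wavelet variation on $[0,1]$, at scale $e^{-u}$, is
\[
V(u)=\int_0^1T_bD_uF\,db=D_u\,\frac1L\int_0^LT_tF\,dt,\qquad L=e^u .
\]
We have $\int_0^{\lfloor L\rfloor}T_tF\,dt=\int_0^1T_t\sum_{k<\lfloor L\rfloor}T_kF\,dt$. So \eqref{class} gives, for $y(u)=e^{u/2}V(u)$,
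\begin{equation}\label{apriori}
\|y(u)\|\leq Ce^{\kappa u},\qquad u\geq0 .
\end{equation}

\subsection{A differential equation across scales}

Let $P$, $A$ and $Q$ be the generators of $T_b$, of $D_u$ and of the image of $t\mapsto t/(1+ct)$. They satisfy $[P,Q]=-2A$ on smooth vectors. The Casimir operator is
\[
\Omega=-A^2-\tfrac12(PQ+QP)=-A^2-A-PQ .
\]
By (A1) in the Appendix, its closure is self-adjoint and its spectral projections commute with $\pi$.

\begin{lemma}\label{lem:ode}
For every $u_0\geq0$, there is a smooth function $\tilde y$, with values in the domain of $\Omega$, such that on $[u_0-1,u_0+1]$
\[
\|\tilde y-y\|\leq C\qquad\text{and}\qquad\big\|\tilde y''-(\tfrac14-\Omega)\tilde y\big\|\leq C .
\]
\end{lemma}
\pf Let $r=e^{-u_0}$. Choose a smooth probability density $\chi$ on $\GG$, supported in $\{|g|\leq r\}$, whose first derivatives have $L^1$-norm $O(1/r)$. The vector $\tilde F=\int\chi(g)\pi(g)F\,dg$ is smooth. The vector $Q\tilde F$ is the integral of $\pi(g)F-F$ against a derivative of $\chi$, because this derivative has zero integral. Lemma \ref{lem:holder} thus gives
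\[
\|\tilde F-F\|\leq Cr^H,\qquad\|Q\tilde F\|\leq Cr^{H-1}.
\]
Define $\tilde V$ and $\tilde y$ as $V$ and $y$, with $\tilde F$ in place of $F$. Since $D_uP=e^{-u}PD_u$,
\[
\tilde V''+\tilde V'+\Omega\tilde V=-\int_0^1T_bD_uPQ\tilde F\,db=-e^{-u}(T_1-T_0)D_uQ\tilde F .
\]
Both norms in the statement are therefore at most $Ce^{(\frac12-H)u_0}\leq C$. \qed

\subsection{The slow part and the negligible part}

Let $\mathcal H_0$ be the spectral subspace of $\Omega$ for the interval $[\gamma^2,\frac14]$. On $\mathcal H_0$, the operator
\[
\Delta=\tfrac12-\sqrt{\tfrac14-\Omega}
\]
is self-adjoint, with spectrum in $[\theta,\frac12]$.

\begin{prop}\label{prop:exp}
For every integer $N\geq1$, there is $\zeta\in\mathcal H_0$ such that $\|\zeta\|\leq CN^2$ and
\[
V(u)=e^{-u\Delta}\zeta+O_2(N^2e^{-u/2}),\qquad0\leq u\leq N .
\]
\end{prop}
\pf We project on the spectral subspace of a compact set $\mathcal A\subset\R$, and we keep the notation $y$ for the projection. No constant will depend on $\mathcal A$. Put $B=\sqrt{1/4-\Omega}$, the root being taken in $[0,\infty)\cup i[0,\infty)$. If $\tilde y''=B^2\tilde y+f$, then
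\[
\tilde y(u+1)+\tilde y(u-1)-2\cosh(B)\tilde y(u)=\int_{-1}^1\frac{\sinh((1-|t|)B)}{B}f(u+t)\,dt .
\]
The operators $e^{-B}$, $e^{-B}\cosh B$ and $e^{-B}\sinh(tB)/B$, for $0\leq t\leq1$, are contractions. By Lemma \ref{lem:ode}, for $u\geq1$,
\begin{equation}\label{rec}
E(u):=y(u+1)+y(u-1)-2\cosh(B)y(u)\quad\text{satisfies}\quad\|e^{-B}E(u)\|\leq C .
\end{equation}

Assume first that $\mathcal A\subset(-\infty,\gamma^2)$. Then $B\geq\kappa'$ for some $\kappa'>\kappa$. The function $x(u)=y(u)-e^{-B}y(u-1)$ satisfies $x(u+1)=e^Bx(u)+E(u)$, so that
\[
x(u)=e^{-jB}x(u+j)-\sum_{i=0}^{j-1}e^{-iB}e^{-B}E(u+i).
\]
By \eqref{apriori}, the first term tends to $0$ as $j\to\infty$. Hence $\|x(u)\|\leq C\sum_ie^{-i\kappa}$. It follows that $\|y(u)\|\leq e^{-\kappa}\|y(u-1)\|+C$, and so $\|y(u)\|\leq C$ for all $u\geq0$.

Assume now that $\mathcal A\subset[\gamma^2,\infty)$. Then $\|e^B\|\leq e^{\kappa}$, so $\|E(u)\|\leq C$. The function $x(u)=y(u)-e^By(u-1)$ satisfies $x(u+1)=e^{-B}x(u)+E(u)$, whence
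\begin{equation}\label{first}
\|y(u)-e^By(u-1)\|\leq Cu,\qquad u\geq1 .
\end{equation}
If $\mathcal A\subset(\frac14,\infty)$, then $e^B$ is unitary and \eqref{first} gives $\|y(u)\|\leq C(1+u)^2$. By exhausting the complement of $[\gamma^2,\frac14]$ with compact sets, we see that the component of $y(u)$ orthogonal to $\mathcal H_0$ is $O_2(N^2)$ on $[0,N]$.

It remains to take $\mathcal A=[\gamma^2,\frac14]$, for which $B=\frac12-\Delta\geq0$. Set $\zeta=e^{-NB}y(N)$. Iterating \eqref{first} downwards from $N$, we get $y(l)=e^{lB}\zeta+O_2(N^2)$ for $l=0,\dots,N$. The case $l=0$ bounds $\|\zeta\|$.

For $u\in[l,l+1]$, take $\tilde y$ from Lemma \ref{lem:ode} with $u_0=l$, and put $v(u)=\tilde y(u)-e^{(u-l)B}\tilde y(l)$. We have $v(l)=0$, $\|v(l+1)\|\leq C(l+1)$ and $\|v''\|\leq\frac14\|v\|+C$. Comparison with the linear interpolant gives
\[
\sup_{[l,l+1]}\|v\|\leq\|v(l+1)\|+\tfrac18\sup_{[l,l+1]}\|v''\|.
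\]
Hence $\|v\|\leq C(l+1)$, and $y(u)=e^{uB}\zeta+O_2(N^2)$ on all of $[0,N]$. \qed

\section{Discretization and observation errors}\label{sec:disc}

Let $m=\lfloor n/2\rfloor$. For integers $1\leq a\leq m/2$, set
\[
S(a)=\frac1m\sum_{b=0}^{m-1}c(a,b)^2,\qquad
\widehat S(a)=\frac1m\sum_{b=0}^{m-1}\Big(\sum_k\Psi\Big(\frac{k-b}{a}\Big)Y_k\Big)^2 .
\]
The second quantity is computed from the data. We first compare $S$ with $V$.

\begin{lemma}\label{lem:alias}
We have $a^{-2H}S(a)=4-4^H+D_{-\log m}V(\log(m/a))+O_2(\sqrt{a/m})$.
\end{lemma}
\pf Let $\nu$ be the spectral measure of $F$ for the group $(T_b)$, and let $J_j=[2\pi j-\pi,2\pi j+\pi]$. We claim that $\nu$ has a density $p$ on $\R\setminus\{0\}$, and that
\begin{equation}\label{dens}
\sum_{j\neq0}\operatorname*{ess\,sup}_{J_j}p\leq C .
\end{equation}
The spectral measure $\nu_u$ of $D_uF$ is the image of $\nu$ by $\xi\mapsto e^u\xi$. For any finite Borel partition $(\mathcal A_i)$ of $\R$, the orthogonality of the spectral projections and Lemma \ref{lem:holder} give
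\[
\sum_i\big(\nu_u(\mathcal A_i)^{1/2}-\nu(\mathcal A_i)^{1/2}\big)^2\leq\|D_uF-F\|^2\leq C\min(|u|^{2H},1).
\]
The same bound thus holds for the squared Hellinger distance between $\nu_u$ and $\nu$. Consider the half-line $\xi>0$ in the variable $\log\xi$. There the translates of $\nu$ are continuous in total variation, so $\nu$ has a density $\varphi^2$, with $\varphi\geq0$. Moreover,
\[
\int|\varphi(x+u)-\varphi(x)|^2dx\leq C\min(|u|^{2H},1).
\]
Hence $\varphi$ is bounded in the Sobolev space of any fixed order $r\in(\frac12,H_-)$. Now $p(\xi)=\varphi(\log\xi)^2/\xi$, and the interval $J=\log J_j$ has length of order $1/j$. By (A2),
\[
\operatorname*{ess\,sup}_{J_j}p\leq C\int_J\varphi^2+C\iint_{J^2}\frac{|\varphi(x)-\varphi(x')|^2}{|x-x'|^{1+2r}}dx\,dx'.
\]
These intervals do not overlap, so we may sum over $j\geq1$. The half-line $\xi<0$ is treated in the same way, and \eqref{dens} follows.

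Put $L=m/a$. The squared norm of the remainder in the statement is $\int|k_1-k_2|^2d\nu$, where
\[
k_1(\xi)=\frac1m\sum_{b=0}^{m-1}e^{ib\xi/a}=\frac{e^{iL\xi}-1}{La(e^{i\xi/a}-1)},\qquad k_2(\xi)=\frac{e^{iL\xi}-1}{iL\xi}.
\]
On $J_0$, we have $|k_1-k_2|\leq C/L$. By Parseval's identity, the integrals of $|k_1|^2$ and $|k_2|^2$ over any $J_j$ are at most $2\pi/L$. With \eqref{dens}, the squared norm is at most $C/L$. \qed

\begin{lemma}\label{lem:noise}
If the errors have level $1$, there are random variables $\Lambda_0,\Lambda_1$, not depending on $a$, such that
\[
\widehat S(a)=S(a)+\Lambda_0+a\Lambda_1+O_2(a^{2H}\sqrt{a/m}).
\]
\end{lemma}
\pf We have $\widehat S(a)-S(a)=\sum_kx_ke_k+\sum_{k,l}M_{kl}e_ke_l$, with
\[
x_k=\frac2m\sum_{b=0}^{m-1}c(a,b)\Psi\Big(\frac{k-b}a\Big),\qquad
M_{kl}=\frac1m\sum_{b=0}^{m-1}\Psi\Big(\frac{k-b}a\Big)\Psi\Big(\frac{l-b}a\Big).
\]
The variables $x_k$ are $\mathcal G$-measurable, with $L^4$-norm at most $Ca^{1+H}/m$. By conditional one-dependence, the linear term is $O_2(a^{H+1/2}\sqrt{a/m})$.

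Next, $|M_{kl}|\leq2a/m$, and $M_{kl}=0$ for $|k-l|\geq2a$. The conditional covariances of $(e_k)$ vanish beyond lag one. Its conditional fourth cumulants vanish unless all indices lie within distance three. The expected conditional variance of the quadratic term is thus at most $C\sum M_{kl}^2\leq Ca^3/m$.

Finally, $M_{kk}=2a/m$ and $M_{k,k+1}=(2a-3)/m$ for $2a\leq k\leq m$, and only $O(a)$ other indices $k$ contribute. The conditional mean of the quadratic term is therefore
\[
\frac1m\sum_{k=1}^m\Big(2a\,\E[e_k^2|\mathcal G]+2(2a-3)\E[e_ke_{k+1}|\mathcal G]\Big)+O_2(a^2/m).
\]
The sum is affine in $a$. Since $H>\frac12$, all the remainders have the required size. \qed

\medskip
A second difference in $a$ removes the affine term. Set
\[
R(a)=\widehat S(3a)-2\widehat S(2a)+\widehat S(a),\qquad c_H=(4-4^H)(3^{2H}-2\cdot2^{2H}+1).
\]
By strict convexity of $x^{2H}$, the constant $c_H$ is bounded away from $0$ on $I$.

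\begin{corollary}\label{cor}
If the errors have level $1$, there is $\zeta_n\in\mathcal H_0$, with $\|\zeta_n\|\leq C\log^2n$, such that
\[
a^{-2H}R(a)=c_H+(a/m)^\Delta\zeta_n+O_2\big(\sqrt{a/m}\,\log^2n\big),\qquad1\leq a\leq m/6 .
\]
\end{corollary}
\pf Apply Proposition \ref{prop:exp} with $N=\lceil\log n\rceil$, then Lemmas \ref{lem:alias} and \ref{lem:noise}. Since $D_u$ commutes with $\Delta$, we can take $\zeta_n=(3^{2H+\Delta}-2\cdot2^{2H+\Delta}+1)D_{-\log m}\zeta$. \qed

\section{Estimation of the Hurst parameter}\label{sec:est}

In view of Corollary \ref{cor}, we look for weights which amplify the constant term and keep every power $(a/m)^s$, $\theta\leq s\leq\frac12$, small.

\begin{lemma}\label{lem:weights}
Let $0<\beta<\gamma$. There are $\rho\in(0,\theta/2)$ and, for $n$ large, real weights $(w_a)_{1\leq a\leq m/12}$, depending only on $\theta,\beta,n$, such that $G(s)=\sum_aw_a(a/m)^s$ satisfies
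\[
\sum_a|w_a|\sqrt{a/m}\leq C\log n,\qquad\sup_{\theta-\rho\leq s\leq1}|G(s)|\leq C\log n,\qquad\inf_{|s|\leq\rho}G(s)\geq n^{\beta+2\rho}.
\]
\end{lemma}
\pf Let $J=\lfloor(1-\rho)\rho^{-1}\log n\rfloor$, and let $\mathsf T_{2J}$ be the Chebyshev polynomial of degree $2J$. Define $c_0,\dots,c_J$ by
\[
\mathsf T_{2J}\Big(\frac{\cos(x/2)}{\cosh(\rho(\kappa+\rho)/2)}\Big)=\sum_{|j|\leq J}c_{|j|}e^{ijx}.
\]
The left-hand side is bounded by $1$ on $\R$, so $|c_j|\leq1$. Evaluating at $x=-i\rho(\frac12-s)$, we obtain, for $s\leq\frac12$,
\begin{equation}\label{cheb}
G_0(s):=\sum_{j=0}^Jc_je^{j\rho(\frac12-s)}=\mathsf T_{2J}\Big(\frac{\cosh(\rho(\frac12-s)/2)}{\cosh(\rho(\kappa+\rho)/2)}\Big)+O(J).
\end{equation}
For $\theta-\rho\leq s\leq\frac12$, the argument of $\mathsf T_{2J}$ lies in $[0,1]$. Hence $|G_0(s)|\leq CJ$, and this bound is obvious for $s\geq\frac12$. For $s\leq\rho$, the Chebyshev term in \eqref{cheb} is at least a constant times $n^{\gamma_\rho}$, where
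\[
\gamma_\rho=\frac{2(1-\rho)}\rho\operatorname{arccosh}\frac{\cosh(\rho(\frac12-\rho)/2)}{\cosh(\rho(\kappa+\rho)/2)}\ \underset{\rho\to0}{\longrightarrow}\ \sqrt{\tfrac14-\kappa^2}=\gamma .
\]
We fix $\rho$ such that $\gamma_\rho>\beta+2\rho$.

The weights $c_je^{j\rho/2}$, placed at the scales $x_j=me^{-j\rho}/24$, would give $G(s)=24^{-s}G_0(s)$. These scales are not integers, but they are at least a constant times $n^\rho$. Let $p=\lceil1/\rho\rceil$. We spread the $j$th weight over the $p$ integers following $x_j$, according to the coefficients of Lagrange interpolation at $x_j$. These coefficients are bounded, which gives the first bound. For $|s|\leq1$, they reproduce $x_j^s$ with relative error $O(x_j^{-p})=O(1/n)$. Hence $G(s)=24^{-s}G_0(s)+O(J)$ on $[-\rho,1]$, which gives the other two bounds. \qed

\medskip
Let $\widetilde H$ be a point of $\frac\rho4\mathbb Z\cap[0,1]$ closest to $\frac12\log_2(R(2)/R(1))$. We define
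\begin{equation}\label{est}
\widehat H_n^{\theta,\beta}=\frac12\log_2\frac{\sum_aw_a\,a^{-2\widetilde H}R(2a)}{\sum_aw_a\,a^{-2\widetilde H}R(a)} .
\end{equation}
An undefined logarithm is replaced by $0$.

\begin{theorem}\label{thm:upper}
\mbox{}
\begin{enumerate}
\item Let $\theta\in(0,\frac12)$ and $0<\beta<\sqrt{\theta(1-\theta)}$. For all $K$ and $I$,
\[
\sup_{\mathcal P_1(\theta,K,I)}\PP\big(|\widehat H_n^{\theta,\beta}-H|>n^{-\beta}\big)\underset{n\to\infty}{\longrightarrow}0 .
\]
\item For every $\eta>0$, there is an estimator $\widehat H_n$, depending only on $\eta$ and the data, such that for all $\theta\in(0,\frac12)$, $K$ and $I$,
\[
\sup_{\mathcal P_1(\theta,K,I)}\PP\big(|\widehat H_n-H|>n^{-\sqrt{\theta(1-\theta)}+\eta}\big)\underset{n\to\infty}{\longrightarrow}0 .
\]
\end{enumerate}
\end{theorem}
\pf By Corollary \ref{cor}, $R(i)=c_Hi^{2H}+O_2(n^{-\theta}\log^2n)$ for $i=1,2$. So $|\widetilde H-H|\leq\rho/2$ with probability tending to one, uniformly on the class. Let $h$ be a deterministic point of the grid such that $s=2(H-h)\in[-\rho,\rho]$. Corollary \ref{cor} and the first bound of Lemma \ref{lem:weights} give, for $i=1,2$,
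\[
\sum_aw_aa^{-2h}R(ia)=i^{2H}m^s\Big(c_HG(s)+G(s+\Delta)\,i^\Delta\zeta_n+O_2(n^\rho\log^3n)\Big).
\]
Since $\Delta$ is self-adjoint, the second bound shows that $G(s+\Delta)$ has operator norm at most $C\log n$. By the third bound, the right-hand side equals
\[
i^{2H}m^sc_HG(s)\big(1+O_2(n^{-\beta-\rho}\log^3n)\big).
\]
The factor $m^sc_HG(s)$ cancels in \eqref{est}. The first point follows from Markov's inequality and a union bound over the finitely many values of $h$.

For the second point, we use Lepski's method, and we may assume $\eta<\frac12$. For the integers $1\leq i<1/\eta$, define $\theta_i\in(0,\frac12)$ by $\gamma(\theta_i)=i\eta/2$, and put $\beta_i=\gamma(\theta_i)-\eta/4$. Let $\mathcal J_i$ be the closed interval of centre $\widehat H_n^{\theta_i,\beta_i}$ and radius $n^{-\beta_i}$. Let $\widehat H_n$ be the midpoint of the last non-empty set $\mathcal J_1\cap\dots\cap\mathcal J_i$, projected on $[0,1]$.

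If $\theta<\theta_1$, the claim is trivial. Otherwise, let $i$ be the largest index with $\theta_i\leq\theta$. The classes decrease with $\theta$, so $H\in\mathcal J_1\cap\dots\cap\mathcal J_i$ with probability tending to one, uniformly. On this event, $|\widehat H_n-H|\leq2n^{-\beta_i}\leq2n^{-\gamma(\theta)+3\eta/4}$. \qed

\medskip
The first point also provides confidence intervals of length $2n^{-\beta}$, whose coverage tends to one uniformly on the class. They require a lower bound on $\theta$, but no limit distribution.

\section{Optimality of the exponent}\label{sec:low}

We construct two members of the class whose Hurst parameters differ by almost $n^{-\gamma}$ and which cannot be told apart. Given a Gaussian field on the hyperbolic plane, both are Gaussian processes. A small shift of the field will imitate a change of $H$ at all the observed scales.

Assume that $H_-<1-\theta/2$, and fix $H_*\in(H_-,H_+]$ with $H_*<1-\theta/2$. Fix $\eta\in(0,\frac14)$ such that $\theta'=\frac12-\eta>\theta$, and set $\ell=n^{-\eta}$. Constants may now depend on $\eta$, but not on $n$, which is taken large. We write $\tau=|t-t'|$.

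\subsection{A Gaussian field and its shifts}

Let $\HH=\{z=x+iy:y>0\}$, with hyperbolic distance $d$, area $dx\,dy/y^2$ and Laplacian $\mathcal L=y^2(\partial_x^2+\partial_y^2)$. The kernel $P_z(t)=y/|z-t|^2$ satisfies $P_{g(z)}(g(t))g'(t)=P_z(t)$. Hence $g\cdot P_z^{1-s}=P_{g(z)}^{1-s}$ in $\hh_{2s}$. For $s<\frac12$, we have $\int P_z^{1-s}dt=b_sy^s$, with $b_s=\int(1+t^2)^{s-1}dt$.

Let $\Xi=\Xi_1+\Xi_2$ be the sum of two independent centred Gaussian fields on $\HH$. The first has covariance
\[
\int_\theta^{\theta'}\langle P_z^{1-s},P_{z'}^{1-s}\rangle_{\hh_{2s}}\,ds .
\]
The second is the image of a white noise by $(1-\mathcal L)^{-1}$, see (A3). The law of $\Xi$ is invariant under $\GG$, and its covariance satisfies
\begin{equation}\label{cov}
0\leq\mathcal K(z,z')\leq Ce^{-\theta d(z,z')}.
\end{equation}
For $\Xi_2$ this is in (A3). For $\Xi_1$, take $z=i$ and $z'=ie^{-d}$, and note that $|\cdot|^{-2s}*P_i^{1-s}$ is bounded. We denote by $\|\cdot\|_\Xi$ the Cameron--Martin norm of $\Xi$. Since the variance is constant, $\sup|h|\leq C\|h\|_\Xi$.

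To two distinct real points we attach the measure
\[
\mu_{t,t'}(dz)=\frac1\pi\Big|\frac1{z-t}-\frac1{z-t'}\Big|^2dx\,dy=\frac{\tau^2}\pi P_z(t)P_z(t')\frac{dx\,dy}{y^2}.
\]
Its image by $g\in\GG$ is $\mu_{g(t),g(t')}$, and $\mu_{0,\infty}=dx\,dy/(\pi|z|^2)$. Its $y$-marginal is $\frac{2\tau^2}{\tau^2+4y^2}\frac{dy}y$. In particular,
\begin{equation}\label{mellin}
\int(2y)^s\,d\mu_{t,t'}=\frac{\pi\,\tau^s}{\sin(\pi s/2)},\qquad0<\re s<2 .
\end{equation}
For four distinct points, we set
\[
\xi=\frac{(t_4-t_1)(t_3-t_2)}{(t_3-t_1)(t_4-t_2)},\qquad
\omega=\begin{cases}|1-\xi|^\theta&\text{if }|1-\xi|\leq\frac12,\\1+|\log|\xi||&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:energy}
We have $\int\mathcal K(z,z')\mu_{t,t'}(dz')\leq C$ and $\iint\mathcal K\,d\mu_{t_1,t_2}\,d\mu_{t_3,t_4}\leq C\omega$.
\end{lemma}
\pf We have $e^{-d(z,z')}\leq\cosh^{-2}(d(z,z')/2)=4yy'/|z-\bar z'|^2$. For $|z|=1$, \eqref{cov} then gives
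\[
\int\mathcal K(z,z')\mu_{0,\infty}(dz')\leq Cy^\theta\int|z'|^{\theta-2}|z-\bar z'|^{-2\theta}dx'dy'\leq Cy^\theta .
\]
By invariance, for all $z,t,t'$,
\[
\int\mathcal K(z,z')\mu_{t,t'}(dz')\leq C\Big(\frac{y\tau}{|z-t||z-t'|}\Big)^\theta\leq C .
\]
For the second bound, invariance and reflection reduce the four points to $(0,\infty,1,\xi)$. We integrate the last display, with $(t,t')=(1,\xi)$, against $\mu_{0,\infty}$. If $|1-\xi|\leq\frac12$, this gives $C|1-\xi|^\theta$. In the other case, exchanging $t_3$ and $t_4$ if necessary, we may assume $|\xi|\leq1$. The integrand is bounded, it is $O(|z|^{-\theta})$ for $|z|\geq2$, and it is $O(|z/\xi|^\theta)$ for $|z|\leq|\xi|/2$. This gives $C(1+|\log|\xi||)$. \qed

\medskip
The next lemma is the counterpart of Lemma \ref{lem:weights}. We fix a smooth function $\chi:(0,\infty)\to[0,1]$, equal to $0$ on $(0,1]$ and to $1$ on $[e,\infty)$.

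\begin{lemma}\label{lem:shift}
There is a real function $h$ on $\HH$ with $\|h\|_\Xi\leq n^{\gamma+22\eta}$ such that, for $t,t'\in[0,\ell]$,
\[
\int|h|\,d\mu_{t,t'}\leq n^{\gamma+22\eta},\qquad\text{and}\qquad\Big|\int h\,d\mu_{t,t'}-\log\tau\Big|\leq n^{-3}\quad\text{if }\tau\geq\ell/n .
\]
\end{lemma}
\pf We first write $\log\tau$ as a superposition of powers. Let $r(s)=\sqrt{(\frac12-s)^2-\kappa^2}$ be the branch on $\mathbb C\setminus[\theta,1-\theta]$ with $r(0)=\gamma$. By the maximum principle, $|r(s)-(\frac12-s)|\leq\kappa$. Let $\Gamma$ be the positively oriented boundary of the slit half-plane $\{\re s<\frac12\}\setminus[\theta,\frac12]$. On $\Gamma$, the function $r$ is purely imaginary. Put
\[
N=(1+2\eta)\log n,\qquad B_n=Ne^{N\gamma},\qquad\Upsilon(s)=e^{N(\gamma-r(s))+s^2}\,\frac{1+Nr'(0)s}{s^2}.
\]
Then $B_n\leq Nn^{\gamma+\eta}\leq n$. On $\Gamma$, we have $|\Upsilon(s)|\leq CB_ne^{-(\operatorname{Im}s)^2}$. Near $0$, $\Upsilon(s)=s^{-2}+O(1)$, so the residue of $\tau^s\Upsilon(s)$ is $\log\tau$. On the line $\re s=-A$, where $A\geq1$, we have $\re r\geq A$. The residue theorem gives
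\[
\frac1{2\pi i}\int_\Gamma\tau^s\Upsilon(s)\,ds=\log\tau+O\big(B_n(\tau e^N)^{-A}\big).
\]
We fix an integer $A\geq5/\eta$. The remainder is then $O(n^{-4})$ for $\tau\geq\ell/n$. By \eqref{mellin}, the function
\[
f(y)=\re\frac1{2\pi i}\int_\Gamma(2y)^s\frac{\sin(\pi s/2)}\pi\Upsilon(s)\,ds
\]
satisfies $\int f\,d\mu_{t,t'}=\log\tau+O(n^{-4})$ in this range. Separating the two sides of $[\theta,\theta']$ from the rest of $\Gamma$, we write
\[
f(y)=\int_\theta^{\theta'}c(s)y^sds+f_1(y),\qquad|c|\leq CB_n,\qquad|(y\partial_y)^jf_1|\leq CB_n(y^{\theta'}+y^{1/2})\quad(j\leq2).
\]

We now replace $f$ by an element of the Cameron--Martin space. Let $\varphi\in C_c^\infty(\R)$ take values in $[0,1]$ and equal $1$ on $[-2,2]$. Set $h_s(z)=b_s^{-1}\int\varphi P_z^{1-s}dt\in[0,y^s]$. Integration against $\varphi$ is a bounded functional on $\hh_{2s}$, uniformly in $s\in[\theta,\theta']$, as one sees by Fourier transform. Therefore $\int c(s)h_s\,ds$ has norm at most $CB_n$ in the Cameron--Martin space of $\Xi_1$. Let $\varphi_1$ be a smooth function on $\mathbb C$, equal to $1$ for $|z|\leq\frac12$ and to $0$ for $|z|\geq1$. Define
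\[
h^0=\int_\theta^{\theta'}c(s)h_s\,ds+\varphi_1\int_\theta^{\theta'}c(s)(y^s-h_s)\,ds+\varphi_1\,\chi(n^{20}y)f_1(y).
\]
On $\{|z|\leq1\}$, the difference
\[
y^s-h_s=b_s^{-1}y^{1-s}\int(1-\varphi(t))|z-t|^{2s-2}dt
\]
is $y^{1-s}$ times a function which is smooth up to the boundary. Since $1-s\geq\frac12+\eta$, the second term of $h^0$ has norm at most $CB_n$ in the Cameron--Martin space of $\Xi_2$. The norm of the third term is at most
\[
CB_n\Big(\int_{n^{-20}}^1y^{2\theta'-2}dy\Big)^{1/2}\leq CB_nn^{20\eta}.
\]
Moreover $|h^0|+|f|\leq CB_n(y^\theta+y^{1/2})$, so that $\int|h^0|\,d\mu_{t,t'}\leq CB_n$.

It remains to control $h^0-f$. On $\{|z|\leq\frac12\}$, it equals $(\chi(n^{20}y)-1)f_1$, and its $\mu_{t,t'}$-integral is $O(B_nn^{-20\theta'})=O(n^{-4})$. Its integral over $\{|z|>\frac12\}$ is $\tau^2\mathcal E[h^0-f](t,t')$, where
\[
\mathcal E[k](t,t')=\frac1\pi\int_{|z|>1/2}\frac{k(z)\,dx\,dy}{|z-t|^2|z-t'|^2}.
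\]
The derivatives of $\mathcal E[h^0-f]$ up to order $A$ are $O(B_n)$ on $[-\frac14,\frac14]^2$. Consider the Taylor polynomials of degree $A-1$, at the origin, of the functions $|z-t|^{-2}|z-t'|^{-2}$ with $|z|>\frac12$. They span a finite-dimensional space, which contains the Taylor polynomial of $\mathcal E[h^0-f]$. By approximating point masses, we see that this space is also spanned by the Taylor polynomials of $\mathcal E[k_j]$, for finitely many fixed $k_j\in C_c^\infty(\HH\cap\{|z|>\frac12\})$. There is thus a combination $k$ of the $k_j$, with coefficients $O(B_n)$, such that
\[
\mathcal E[h^0-f-k]=O(B_n\ell^A)=O(n^{-4})\quad\text{on }[0,\ell]^2 .
\]
The function $h=h^0-k$ has all the required properties. \qed

\subsection{The least favourable processes}

Fix an integer $p\geq2/\eta$. Let $w$ be the trigonometric polynomial such that $w(0)=0$ and $w'(v)=1-c_p\sin^{2p}v$, where $c_p$ makes the mean of $w'$ vanish. Then
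\begin{equation}\label{lin}
|w(v+x)-w(v)-x|\leq C|x|(|v|+|x|)^{2p}.
\end{equation}
For a small constant $\lambda>0$, chosen below independently of $n$, consider the bounded non-negative field
\[
W(z)=\lambda\big(\|w\|_\infty+w(\ell\,\Xi(z))\big).
\]
A \emph{cut-off} is a measurable function $\phi:\HH\to[0,1]$ with $\int\phi\,d\mu_{t,t'}<\infty$ for almost every $(t,t')$. The functions $\phi_a(z)=\chi(y/a)$ are cut-offs, and so are their compositions with elements of $\GG$. We set
\[
M^\phi(t,t')=\frac{\exp(-\int\phi W\,d\mu_{t,t'})}{\E\big[\exp(-\int\phi W\,d\mu_{t,t'})\big]}.
\]

Let $\alpha_0\in(0,1)$ satisfy $4-4H_*-2\alpha_0\geq2\theta$. A function $\Phi$ on $\R^2$ is \emph{admissible} if
\[
\int_{\R^4}|\Phi(t_1,t_2)\Phi(t_3,t_4)|e^{\alpha_0\omega}<\infty .
\]
We take $\alpha_0$ small enough, depending only on $\theta$ and $I$, that $f(t)\tilde f(t')\tau^{2H-2}$ is admissible for all $f,\tilde f\in\mathcal D_{2-2H}$ and $H\in I$. To see that this is possible, map the line to the circle. Then $f$ and $\tilde f$ become bounded and $\tau$ becomes the chordal distance, so H\"older's inequality applies. On bounded sets, the same argument allows an extra factor $|\log\tau|$.

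\begin{lemma}\label{lem:chaos}
For $n$ large and $\Phi$ admissible, $\int\Phi M^{\phi}$ converges in $L^2$ along every sequence of cut-offs tending pointwise to $1$. The limit $M(\Phi)$ does not depend on the sequence. It satisfies $\E[M(\Phi)]=\int\Phi$, $\E|M(\Phi)|\leq\int|\Phi|$ and
\begin{equation}\label{covM}
|\Cov(M(\Phi),M(\tilde\Phi))|\leq\int_{\R^4}|\Phi(t_1,t_2)\tilde\Phi(t_3,t_4)|\,(e^{\alpha_0\omega}-1).
\end{equation}
\end{lemma}
\pf For $i\geq1$, the $i$th derivative of $v\mapsto\lambda w(\ell v)$ is bounded by $(C\ell)^i$. By (A4), for $j\geq2$,
\[
|\cum(W(z_1),\dots,W(z_j))|\leq(C\ell^2)^{j-1}\sum_{\mathcal T}\prod_{\{i,i'\}\in\mathcal T}\mathcal K(z_i,z_{i'}),
\]
where the sum runs over the $j^{j-2}$ trees on $\{1,\dots,j\}$. Let $\nu_1=\phi\,\mu_{t_1,t_2}$ and $\nu_2=\tilde\phi\,\mu_{t_3,t_4}$, and let $\nu$ be one of $\nu_1$, $\nu_2$, $\nu_1+\nu_2$. We integrate the leaves one at a time with the first bound of Lemma \ref{lem:energy}. This shows that the $j$th cumulant of $\int W\,d\nu$ is at most $\nu(\HH)j^{j-2}(C\ell^2)^{j-1}$ in absolute value. For $n$ large, the three cumulant series thus have radius of convergence greater than one. Subtracting them, we get
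\[
\log\E[M^\phi(t_1,t_2)M^{\tilde\phi}(t_3,t_4)]=\sum_{j\geq2}\frac{(-1)^j}{j!}\sum_{i_1,\dots,i_j}\int\cum(W(z_1),\dots,W(z_j))\,d\nu_{i_1}\cdots d\nu_{i_j},
\]
where $(i_1,\dots,i_j)$ runs over the non-constant elements of $\{1,2\}^j$.

Every tree now has an edge joining a vertex of type $1$ to a vertex of type $2$. We integrate from the leaves towards this edge, and we apply the second bound of Lemma \ref{lem:energy} to the edge itself. The series of absolute values is then at most $C\ell^2\omega\leq\alpha_0\omega$, even with $\phi=\tilde\phi=1$. By dominated convergence, the series has a limit when $\phi$ and $\tilde\phi$ tend to $1$, independent of the way they do so. A second use of dominated convergence shows that $\int\Phi M^\phi$ is Cauchy in $L^2$. The remaining claims pass to the limit, since $M^\phi$ is positive with mean one. \qed

\begin{prop}\label{prop:lf}
There is $K_0$, depending only on $\theta$ and $I$, such that the following holds for $\lambda$ small, $n$ large and $H\in[H_-,H_*]$. There is a process $X^H\in\mathcal P(\theta,K_0,I)$ which, given $\Xi$, is centred Gaussian with
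\begin{equation}\label{condcov}
\E[X^H(f)X^H(\tilde f)\,|\,\Xi]=M\big(f(t)\tilde f(t')\tau^{2H-2}\big),\qquad f,\tilde f\in\mathcal D_{2-2H}.
\end{equation}
\end{prop}
\pf We first check that \eqref{condcov} is positive semidefinite. Since $W\geq0$, the quantity $\int\phi_aW\,d\mu_{t,t'}$ is a squared Hilbert distance between $t$ and $t'$. The numerator of $M^{\phi_a}$ is therefore a positive semidefinite kernel. By affine invariance, the denominator has the form $e^{\Lambda(\log(\tau/a))}$.

The first two derivatives of $\phi_a$ with respect to $\log a$ are bounded. They are supported in $\{a\leq y\leq ea\}$, whose $\mu_{t,t'}$-mass is at most $2$. Hence $|\Lambda'|+|\Lambda''|\leq\theta/2$ if $\lambda$ is small. The function $k(\tau)=\tau^{2H-2}e^{-\Lambda(\log(\tau/a))}$ satisfies
\[
\tau k'=-vk,\qquad\tau^2k''=(v^2+v-\Lambda'')k,\qquad\text{where }v=2-2H+\Lambda'\geq\theta/2 .
\]
So $k$ is convex and decreases to $0$. It is thus a mixture of the positive definite functions $(1-\tau/b)_+$. By Schur's product theorem, $\tau^{2H-2}M^{\phi_a}$ is positive semidefinite, and so is the limit \eqref{condcov}.

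Let $(X^H(f))_f$ be the corresponding conditionally Gaussian family. It is linear in $f$, and $\E[X^H(f)^2]=\|f\|^2_{\hh_{2-2H}}$. It is therefore the integral with respect to the process whose increments are the variables $X^H(\one_{(t,t']})$. For $g\in\GG$, the field $M^\phi(g(t),g(t'))$ has the same law as $M^{\phi\circ g}(t,t')$. Since the limit in Lemma \ref{lem:chaos} does not depend on the cut-offs, \eqref{action} shows that $X^H$ is projectively invariant. In particular, it is $H$-self-similar with stationary increments. Its variance at time $1$ is $1/(H(2H-1))>1$.

We finally check \eqref{class}. We only use \eqref{covM}, so the constants do not depend on $\eta$. The fourth moment of $X_1^H$ is $3\E[M(\one_{[0,1]^2}\tau^{2H-2})^2]\leq C$. Let $C_{jk}$ be the conditional covariance of $c(1,j)$ and $c(1,k)$. Then
\[
\Cov(c(1,0)^2,c(1,k)^2)=\Cov(C_{00},C_{kk})+2\E[C_{0k}^2].
\]
Let $k$ be large. In the first term, $t_1,t_2\in[0,2]$ and $t_3,t_4\in[k,k+2]$. Thus $|1-\xi|\leq Ck^{-2}$, and the term is $O(k^{-2\theta})$. In the second term, $t_1,t_3\in[0,2]$ and $t_2,t_4\in[k,k+2]$. Thus
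\[
e^{\alpha_0\omega}\leq Ck^{2\alpha_0}|t_1-t_3|^{-\alpha_0}|t_2-t_4|^{-\alpha_0},
\]
and the term is $O(k^{4H-4+2\alpha_0})=O(k^{-2\theta})$. As $2\theta<1$, summation over $k$ gives \eqref{class}. \qed

\subsection{The minimax lower bound}

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,\frac12)$, and assume that $H_-<1-\theta/2$ and $K\geq K_0$. For every $\varepsilon>0$ and every $\beta>\sqrt{\theta(1-\theta)}$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat H}\ \sup_{\mathcal P_\varepsilon(\theta,K,I)}\PP\big(|\widehat H-H|>n^{-\beta}\big)\geq\frac12,
\]
where the infimum is over all measurable functions of $Y_1,\dots,Y_n$.
\end{theorem}
\pf Choose $\eta$ such that $\gamma+24\eta<\beta$. Put $\delta=n^{-\gamma-24\eta}$, $H_0=H_-$, $H_1=H_0+\delta$ and $\rho=\ell/n$. We compare the processes $t\mapsto\rho^{-H_0}X^{H_i}_{\rho t}$, for $i=0,1$. For $n$ large, they belong to the class and have $\sigma\geq1$. For a kernel $\Phi$, let $\Sigma[\Phi]$ be the $n\times n$ matrix with entries
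\[
\rho^{-2H_0}M(\Phi\one_{J_k\times J_l}),\qquad J_k=((k-1)\rho,k\rho].
\]
Given $\Xi$, the increments of the $i$th process have covariance $\Sigma_i=\Sigma[\tau^{2H_i-2}]$.

\medskip
\emph{Step 1: the effect of a shift.} With $h$ from Lemma \ref{lem:shift}, set $h_n=-2\delta h/(\lambda\ell)$. Then $\|h_n\|_\Xi\leq Cn^{-\eta}$, and in particular $|h_n|\leq1$. Replacing $\Xi$ by $\Xi+h_n$ multiplies $M^\phi(t,t')$ by $e^{U^\phi}$, where
\[
U^\phi=-\lambda\int\phi\,\big(w(\ell\Xi+\ell h_n)-w(\ell\Xi)\big)\,d\mu_{t,t'} .
\]
Its linear approximation is the deterministic function $U_0^\phi=2\delta\int\phi h\,d\mu_{t,t'}$, which we denote by $U_0$ when $\phi=1$. On $[0,\ell]^2$, both $U^\phi$ and $U_0^\phi$ are bounded by $Cn^{-2\eta}$. By \eqref{lin},
\[
|U^\phi-U_0^\phi|\leq C\ell^{2p}\delta\int|h|\,(1+|\Xi|)^{2p}\,d\mu_{t,t'} .
\]
Let $v=\E[M^\phi(t,t')\,\Xi(z)^{2p}]$. Gaussian integration by parts, the first bound of Lemma \ref{lem:energy} and H\"older's inequality give
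\[
v\leq C\,\E\big[M^\phi(t,t')\big(|\Xi(z)|^{2p-2}+|\Xi(z)|^{2p-1}\big)\big]\leq Cv^{1-\frac1p}+Cv^{1-\frac1{2p}}.
\]
So $v\leq C$, uniformly in $z,t,t'$ and $\phi$. Hence $\E[M^\phi|e^{U^\phi}-e^{U_0^\phi}|]\leq C\ell^{2p}\leq Cn^{-3}$.

We let $\phi$ tend to $1$. The convergence in Lemma \ref{lem:chaos} still holds in probability after the shift, by the Cameron--Martin theorem. By Fatou's lemma, the entries of
\[
\Sigma_0(\Xi+h_n)-\Sigma[\tau^{2H_0-2}e^{U_0}](\Xi)
\]
have $L^1$-norm $O(n^{-3})$.

By Lemma \ref{lem:shift}, $|e^{U_0}-\tau^{2\delta}|\leq Cn^{-3}$ for $\tau\geq\rho$. Therefore
\begin{equation}\label{match}
\Sigma_0(\Xi+h_n)=\Sigma_1(\Xi)+T(\Xi)+E,\qquad\E\|E\|_{\rm HS}\leq C/n,
\end{equation}
where $T=\Sigma[\tau^{2H_0-2}(e^{U_0}-\tau^{2\delta})\one_{\tau<\rho}]$. The matrix $T$ is symmetric and tridiagonal. For $\tau<\rho$,
\[
|e^{U_0}-\tau^{2\delta}|\leq Cn^{-2\eta}+2\delta|\log\tau|\leq o(1)\big(1+\log(\rho/\tau)\big).
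\]
Since $\omega$ is invariant under affine maps, Lemma \ref{lem:chaos} gives $\max_{k,l}\E[T_{kl}^2]\to0$.

\medskip
\emph{Step 2: the errors.} Let $D$ be the diagonal matrix with entries $\sum_l|T_{kl}|$, so that $D+T$ is positive semidefinite. Let $\mathcal Z$ be the density of the law of $\Xi-h_n$ with respect to that of $\Xi$. It tends to $1$ in probability. Given $\Xi$ and the $i$th process, we take the errors centred Gaussian with covariance $N_i(\Xi)$, where
\[
N_1(\Xi)=\tfrac{\varepsilon^2}2\,{\rm Id}+(D+T)(\Xi),\qquad
N_0(\Xi)=\tfrac{\varepsilon^2}2\,{\rm Id}+\big(D\one_{\mathcal Z\leq2}\big)(\Xi-h_n).
\]
These matrices are tridiagonal, so the errors are conditionally one-dependent. We also have
\[
\E\big[(D_{kk}^2\one_{\mathcal Z\leq2})(\Xi-h_n)\big]=\E\big[D_{kk}^2\,\mathcal Z\one_{\mathcal Z\leq2}\big]\leq2\E[D_{kk}^2].
\]
In both models, $\E[e_k^4]$ thus tends to $\frac34\varepsilon^4$, uniformly in $k$. The errors have level $\varepsilon$ for $n$ large.

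\medskip
\emph{Step 3: conclusion.} The law $\PP_i$ of the observations is the mixture of the centred Gaussian laws with covariance $(\Sigma_i+N_i)(\Xi)$. By (A5), replacing $\Xi$ by $\Xi+h_n$ in $\PP_0$ changes it by at most $\|h_n\|_\Xi$ in total variation. On the event $\{\mathcal Z(\Xi)\leq2\}$, \eqref{match} gives
\[
(\Sigma_0+N_0)(\Xi+h_n)=(\Sigma_1+N_1)(\Xi)+E,\qquad\text{with }\Sigma_1+N_1\geq\tfrac{\varepsilon^2}2\,{\rm Id}.
\]
Using (A5) again, we obtain
\[
d_{TV}(\PP_0,\PP_1)\leq\|h_n\|_\Xi+\PP(\mathcal Z>2)+C\varepsilon^{-2}\E\|E\|_{\rm HS}\underset{n\to\infty}{\longrightarrow}0 .
\]
For $n$ large, $\delta>2n^{-\beta}$, so the events $\{|\widehat H-H_i|\leq n^{-\beta}\}$, $i=0,1$, are disjoint. The two error probabilities therefore add up to at least $1-d_{TV}(\PP_0,\PP_1)$. \qed

\medskip
Under the assumptions of Theorem \ref{thm:lower} and for $0<\varepsilon\leq1$, the minimax rate on $\mathcal P_\varepsilon(\theta,K,I)$ is thus
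\[
n^{-\sqrt{\theta(1-\theta)}+o(1)}.
\]
The observation errors do not cause this slow rate by themselves. For the fractional Brownian motion with the same errors, Lemma \ref{lem:noise} shows that $\frac12\log_2(R(2)/R(1))$ still converges at the rate $n^{-1/2}$. In the proof above, they only serve to hide the remainder $E$ and the scales finer than the sampling step.

\section{Appendix}

We state here the classical results used in the paper.

\medskip
\noindent{\bf (A1)} Let $\pi$ be a strongly continuous unitary representation of $\GG$. For $\chi\in C_c^\infty(\GG)$, the vectors $\int\chi(g)\pi(g)F\,dg$ are smooth. The Casimir operator is essentially self-adjoint on the smooth vectors, and the spectral projections of its closure commute with every $\pi(g)$. See \cite{Segal,NS}.

\medskip
\noindent{\bf (A2)} For $r\in(\frac12,1)$ and every bounded interval $J$, the Sobolev embedding and a rescaling give
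\[
\operatorname*{ess\,sup}_J\varphi^2\leq C_r\Big(|J|^{-1}\int_J\varphi^2+|J|^{2r-1}\iint_{J^2}\frac{|\varphi(x)-\varphi(x')|^2}{|x-x'|^{1+2r}}dx\,dx'\Big).
\]

\medskip
\noindent{\bf (A3)} The Green function of $1-\mathcal L$ on $\HH$ is positive and radial. It has a logarithmic singularity and is $O(e^{-s_0d})$ at infinity, with $s_0=(1+\sqrt5)/2$, see \cite[Chapter 1]{Iwaniec}. Since $s_0>\frac32$, its product with $e^d$ is square integrable. By the triangle and Cauchy--Schwarz inequalities, the covariance of $\Xi_2$ is then at most $Ce^{-d}$. The Cameron--Martin space of $\Xi_2$ consists of the functions $h\in L^2(\HH)$ with $\mathcal Lh\in L^2(\HH)$, and its norm is $\|(1-\mathcal L)h\|_{L^2(\HH)}$.

\medskip
\noindent{\bf (A4)} Let $(N_1,\dots,N_j)$, $j\geq2$, be a centred Gaussian vector, and let $f$ be smooth and bounded, with bounded derivatives. The forest formula of \cite{BK,AR} gives
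\[
|\cum(f(N_1),\dots,f(N_j))|\leq\sum_{\mathcal T}\ \prod_{\{i,i'\}\in\mathcal T}|\E[N_iN_{i'}]|\ \prod_{i=1}^j\|f^{(d_i)}\|_\infty .
\]
The sum runs over the trees on $\{1,\dots,j\}$, and $d_i$ is the degree of $i$ in $\mathcal T$.

\medskip
\noindent{\bf (A5)} By Pinsker's inequality, the total variation distance between a Gaussian measure and its translate by $h$ is at most the Cameron--Martin norm of $h$. Similarly, if $\Sigma\geq c\,{\rm Id}$ with $c>0$ and $\Sigma+E\geq0$, then
\[
d_{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma+E)\big)\leq Cc^{-1}\|E\|_{\rm HS},
\]
where $C$ is an absolute constant and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

\end{document}
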